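# Kernel-Free Limits for Conditional Dependence Given a Continuous Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized conditional cross-covariance operator was introduced to give a measure of conditional dependence whose large-sample value is free of the kernels. When the conditioning variable is continuous, however, that measure takes only the values $0$ and $\infty$. We prove a Szegő-type limit theorem for its empirical version, divided by an effective dimension, under a condition that is necessary and sufficient. A new distribution-free inequality shows that Gaussian Gram matrices meet the condition once they are rescaled to have equal leverage scores. Three Gram matrices then yield consistent estimates of the conditional mean square contingency, the distribution of the conditional canonical correlations, the conditional density ratio, and the conditional mutual information. The bandwidths stay fixed, no smoothness is assumed, and the conditioning variable need not have a density.

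## 1 Introduction

Graphical modeling, causal inference and feature selection all ask how strongly $X$ and $Y$ depend on each other once $Z$ is known. The answer should be a property of the distribution. Fukumizu, Gretton, Sun and Schölkopf [8] proposed a kernel statistic with this aim. In the unconditional case they proved that it converges to the mean square contingency for all sufficiently rich kernels. They also asked whether kernels can estimate mutual information, and whether the kernel generalized variance [4] has a kernel-free form.

For continuous $Z$, the conditional part of this program has remained open. To characterize conditional independence, the statistic must be applied to $(X,Z)$ and $(Y,Z)$, and the Hilbert-Schmidt assumptions of [8] then never hold. Later kernel criteria [11, 13, 19] have values that depend on the kernels, and the coefficient of [2] depends on the ordering of a real response. Kernel estimates of density ratios and of unconditional mutual information are given in [3, 17]. Intrinsic conditional quantities have been estimated by other means, such as local smoothing [10] and nearest neighbors [16]. To our knowledge, none of this work determines what the conditional statistic of [8] measures.

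In this paper we determine it, and obtain the kernel-free limit that was sought. Let $R_{\ddot X},R_{\ddot Y},R_Z$ be the regularized Gram matrices of $(X,Z)$, $(Y,Z)$ and $Z$. After a data-driven rescaling of a Gaussian kernel on $Z$, we prove that

$$\frac{\hat I_n^{COND}}{\operatorname{Tr}R_Z}\to E\big[\chi^2(Z)\big],\qquad \frac1n\sum_{i=1}^n\left|\frac{[R_{\ddot Y}R_{\ddot X}]_{ii}}{[R_Z]_{ii}}-\frac{p(X_i,Y_i|Z_i)}{p(X_i|Z_i)\,p(Y_i|Z_i)}\right|\to0,$$

where $\chi^2(z)$ is the mean square contingency given $Z=z$. The second limit leads to an estimate of conditional mutual information. The conditional densities are only required to be measurable, to have positive marginals, and to satisfy a square-integrability condition. We also characterize all kernels on $Z$ for which a limit of the first kind holds. The Laplacian kernel can fail even for three independent variables.

## 2 Measuring dependence given a continuous variable

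All variables take values in standard Borel spaces, and $(X_i,Y_i,Z_i)$, $i\le n$, is an i.i.d. sample. Limits of random quantities are in probability. We write $[A,B]=AB-BA$, and identify a function $h(z)$ with the matrix $\operatorname{diag}(h(Z_i))$. As in [8], the regularization constant $\varepsilon=\varepsilon_n\in(0,1]$ satisfies $\varepsilon\to0$ and $n\varepsilon^3\to\infty$.

### 2.1 The normalized operator with extended variables

We make the following assumption on the kernels of $X$ and $Y$. It holds for Gaussian and Laplacian kernels.

**(A-1)** The kernels $k_{\mathcal X},k_{\mathcal Y}$ are measurable and bounded by some $\kappa\ge1$. Their reproducing kernel Hilbert spaces (RKHSs) $\mathcal H_{\mathcal X},\mathcal H_{\mathcal Y}$ are separable, and dense in $L^2(P)$ for every probability $P$.

Give $\ddot X=(X,Z)$ and $\ddot Y=(Y,Z)$ the product kernels. The measure of [8] is $I^{COND}=\|V_{\ddot Y\ddot X|Z}\|_{HS}^2$. When all three kernels are as in (A-1), the isometries $\Sigma^{1/2}F\mapsto F-E[F]$ identify $V_{\ddot Y\ddot X|Z}$ with the operator between the centered $L^2$ spaces given by

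$$\langle G,V_{\ddot Y\ddot X|Z}F\rangle=E\big[\operatorname{Cov}[F(X,Z),G(Y,Z)\mid Z]\big].$$

**Proposition 1.** *If $P_Z$ has no atoms, then $I^{COND}=0$ when $X\perp\!\!\!\perp Y\mid Z$, and $I^{COND}=\infty$ otherwise.*

*Proof.* The first case is clear. In the second, there are bounded $f,g$ and $\eta>0$ such that $\operatorname{Cov}[f(X),g(Y)|Z]\ge\eta$ on a set of positive probability. Split this set into $B_1,B_2,\dots$ of positive probability. Put $F_j=1_{B_j}(f-E[f|Z])/\sqrt{P_Z(B_j)}$, and define $G_j$ likewise. Both sequences are bounded and orthogonal, and $\langle G_j,V_{\ddot Y\ddot X|Z}F_j\rangle\ge\eta$. Hence the operator is not compact. $\square$

Related failures of compactness are known for conditional mean embeddings [12, 15]. The integral formula in [8] concerns the operator without the extension, which can vanish under conditional dependence. We therefore study the empirical statistic directly.

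Let $K_X,K_Y$ be the Gram matrices. Let $K_Z$ be any nonzero positive semidefinite $n\times n$ matrix, with diagonal at most one, that is a measurable function of $Z_1,\dots,Z_n$. Define the entrywise products $K_{\ddot X}=K_X\circ K_Z$ and $K_{\ddot Y}=K_Y\circ K_Z$, and put $R_\bullet=K_\bullet(K_\bullet+n\varepsilon I)^{-1}$. We abbreviate $R=R_Z$, and set

$$N=\operatorname{Tr}R,\qquad \Delta=\operatorname{Tr}[R-R^2],\qquad M=R_{\ddot Y}^{1/2}(I-R)R_{\ddot X}^{1/2},\qquad \hat I_n^{COND}=\|M\|_{HS}^2.$$

The entries $R_{ii}$ are the *leverage scores*, and $N$ is the *effective dimension*. In [8] the Gram matrices are centered. Centering changes each $R_\bullet$ by a matrix of rank at most two and norm at most one. It thus changes $\operatorname{Tr}(M^TM)^k$ by at most $8k$, which is negligible in our limits.

Our assumption on the distribution is a Hilbert-Schmidt condition imposed conditionally on $Z$.

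**(A-2)** Given $Z=z$, the pair $(X,Y)$ has a jointly measurable density $p(x,y|z)$ with respect to a product $\mu_{\mathcal X}\times\mu_{\mathcal Y}$ of $\sigma$-finite measures. The marginals $p(x|z)$ and $p(y|z)$ are positive. For some $\bar v\in L^2(\mu_{\mathcal X}\times\mu_{\mathcal Y})$ and all $x,y,z$,

$$v(x,y,z):=\frac{p(x,y|z)}{\sqrt{p(x|z)p(y|z)}}\le\bar v(x,y).$$

Write $a=\sqrt{p(x|z)}$ and $b=\sqrt{p(y|z)}$. The conditional density ratio and mean square contingency are

$$\rho=\frac{p(x,y|z)}{p(x|z)p(y|z)},\qquad \chi^2(z)=\iint(\rho-1)^2p(x|z)p(y|z)\,d\mu_{\mathcal X}d\mu_{\mathcal Y}.$$

The *conditional canonical correlations* $s_j(z)\in[0,1]$ are the singular values of the integral kernel $(v-ab)(\cdot,\cdot,z)$. For continuous $F$ on $[0,1]$, put $\chi_F^2(z)=\sum_js_j(z)^2F(s_j(z))$. This function is bounded, and equals $\chi^2(z)$ when $F=1$. We write $\rho_i=\rho(X_i,Y_i,Z_i)$, and $\hat s_j$ for the singular values of $M$.

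### 2.2 Characterization of the kernels that give an intrinsic limit

The next theorem says exactly when the statistic measures an average of $\chi^2(z)$.

**Theorem 2.** *Fix $P_Z$, a choice of the matrices $K_Z$ with $N\to\infty$, and a probability $\nu$. The following are equivalent.*

*(a) For every measurable set $B$,*
$$\frac1N\sum_{i,j:\ Z_i,Z_j\in B}R_{ij}^2\to\nu(B).$$

*(b) For all $X,Y,k_{\mathcal X},k_{\mathcal Y}$ satisfying (A-1) and (A-2), we have $\hat I_n^{COND}/N\to\int\chi^2\,d\nu$.*

*Under (a), (A-1) and (A-2), we also have, for every continuous $F$,*

$$\sum_i\big|[R_{\ddot Y}R_{\ddot X}]_{ii}-\rho_iR_{ii}\big|=o_P(N),\tag{1}$$

$$\sum_j\hat s_j^2F(\hat s_j)=\sum_iR_{ii}\,\chi_F^2(Z_i)+o_P(N).\tag{2}$$

The proof is in the Appendix. To interpret (a), let $\nu_n=N^{-1}\sum_iR_{ii}\delta_{Z_i}$. Then

$$\nu_n(B)-\frac1N\sum_{Z_i,Z_j\in B}R_{ij}^2=\frac1N\Big(\operatorname{Tr}[1_B(R-R^2)]+\tfrac12\|[1_B,R]\|_{HS}^2\Big).$$

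Both terms on the right are nonnegative. Add this identity for $B$ and its complement, and then approximate bounded functions uniformly by simple ones. We find that (a) is equivalent to the following three conditions, for all bounded measurable $h$:

$$\text{(S)}\ \ \Delta=o_P(N),\qquad \text{(L)}\ \ \|[h,R]\|_{HS}^2=o_P(N),\qquad \text{(U)}\ \ \int h\,d\nu_n\to\int h\,d\nu.$$

Condition (S) says that $R$ is nearly a projection, and (L) says that it acts locally. Commutator conditions of this kind underlie abstract versions of Szegő's theorem [1]. Here there is the further difficulty that $R_{\ddot X}$ and $R_{\ddot Y}$ may have traces of much larger order than $N$.

### 2.3 A sum rule for Gaussian Gram matrices

We will enforce (U), with $\nu=P_Z$, by attaching weights to the sample points. We have no control of the regularity of these weights, so (S) and (L) must be proved for arbitrary ones.

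**Theorem 3.** *Let $z_1,\dots,z_n\in\mathbb R^d$ satisfy $|z_i|\le\tau$, and let $w_i>0$. Put $K_{ij}=w_iw_je^{-|z_i-z_j|^2/2}$, $R=K(K+I)^{-1}$, $N=\operatorname{Tr}R$ and $\Delta=\operatorname{Tr}[R-R^2]$. If $D$ is the diagonal matrix of any one coordinate of the points, then*

$$\Delta\le(2^d+4d+2\tau^2)\,N^{d/(d+1)},\qquad \|[D,R]\|_{HS}^2\le2\tau\sqrt{N\Delta}.$$

The bounds involve neither $n$, nor the weights, nor the spacing of the points. The proof uses the Fock space representation of the kernel [5], and a commutator sum rule in the spirit of [9].

*Proof.* By continuity we may assume that the points are distinct. Then $K$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, with orthonormal eigenvectors $e_l$. Put $r_l=\lambda_l/(1+\lambda_l)$, $\delta_l=r_l(1-r_l)$ and $D_{jl}=\langle e_j,De_l\rangle$.

Define $\Phi:\mathbb R^n\to\ell^2(\mathbb N_0^d)$ to have columns $w_ie^{-|z_i|^2/2}(z_i^\alpha/\sqrt{\alpha!})_\alpha$. Then $\Phi^*\Phi=K$, and the vectors $\psi_l=\Phi e_l/\sqrt{\lambda_l}$ are orthonormal. For the coordinate $s$ defining $D$, let $(L_s\psi)_\alpha=\sqrt{\alpha_s+1}\,\psi_{\alpha+1_s}$. For rapidly decreasing sequences such as the $\psi_l$,

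$$\|L_s^*\psi\|^2=\|L_s\psi\|^2+\|\psi\|^2.$$

Also $L_s\Phi=\Phi D$, so that $L_s\psi_l=\sum_jD_{jl}\sqrt{\lambda_j/\lambda_l}\,\psi_j$. Bessel's inequality for $L_s^*\psi_l$ now gives

$$\sum_jD_{jl}^2\Big(\frac{\lambda_l}{\lambda_j}-\frac{\lambda_j}{\lambda_l}\Big)\le1.$$

Multiply by $r_l$ and sum over $l$. For $l<j$ and $t=t_{jl}=\lambda_j/\lambda_l\le1$, we have $r_l-r_j=r_l(1-r_j)(1-t)$ and $1/t-t\ge(1-t)/t$. We obtain

$$\sum_{l<j}m_{jl}\le N,\qquad m_{jl}:=r_l(1-r_j)\frac{(1-t)^2}{t}D_{jl}^2.\tag{3}$$

Consider $\sum_l\delta_l\|L_s\psi_l\|^2=\sum_{l,j}\delta_lD_{jl}^2\lambda_j/\lambda_l$. The terms with $\lambda_j/\lambda_l\le2$ contribute at most $2\sum_l\delta_l|De_l|^2$. After exchanging indices, every other term has the form $\delta_jD_{jl}^2/t$ with $l<j$ and $t<1/2$. Such a term is at most $4m_{jl}$. Summing over the coordinates,

$$\sum_l\delta_l\sum_s\|L_s\psi_l\|^2\le2\tau^2\Delta+4dN.$$

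On the other hand, $\sum_s\|L_s\psi\|^2=\sum_\alpha|\alpha|\psi_\alpha^2$. For an integer $k\ge1$, at most $k^d$ multi-indices have $|\alpha|<k$. By orthonormality of the $\psi_l$, the left side of the last display is therefore at least $k(\Delta-k^d)$. Since $\Delta\le N$,

$$\Delta\le k^d+(4d+2\tau^2)N/k.$$

Taking $k=\lceil N^{1/(d+1)}\rceil$ proves the first bound for $N\ge1$. For $N<1$ it follows from $\Delta\le N$.

Finally, $(1-r_j)t=r_j/\lambda_l\le1-r_l$ for $l<j$. Hence, by Eq. (3) and the Cauchy-Schwarz inequality,

$$\|[D,R]\|_{HS}^2\le2\sum_{l<j}(r_l-r_j)D_{jl}^2\le2\sum_{l<j}\sqrt{m_{jl}}\,\sqrt{\delta_l}\,|D_{jl}|\le2\tau\sqrt{N\Delta}.\qquad\square$$

### 2.4 Consistency with balanced kernels

Let $Z$ be a bounded random vector in $\mathbb R^d$ whose law has no atoms. Any conditioning variable can be put in this form: append an independent uniform coordinate and apply a bounded measurable injection. Neither step affects $\rho$, $\chi^2$ or (A-2).

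Fix any bandwidth $\sigma>0$. For $\theta\in(-\infty,0]^n$, define

$$K^\theta_{ij}=e^{(\theta_i+\theta_j)/2}e^{-|Z_i-Z_j|^2/2\sigma^2},\qquad R^\theta=K^\theta(K^\theta+n\varepsilon I)^{-1},\qquad c=\min_iR^0_{ii}.$$

We lower the weights until every leverage score equals the smallest original one. Similar rescalings appear in [6, 7].

**Lemma 4.** *The function $\log\det(I+K^\theta/n\varepsilon)-c\sum_i\theta_i$ has a unique minimizer on $(-\infty,0]^n$. At the minimizer, $R^\theta_{ii}=c$ for all $i$. Moreover, $nc\ge1/2$ and $nc\to\infty$.*

*Proof.* Expansion in principal minors writes the determinant as a nonnegative combination of the functions $\exp\sum_{i\in J}\theta_i$. The coefficients are positive for $|J|\le1$, so its logarithm is strictly convex. The logarithm is also nonnegative, so the objective is coercive. This gives a unique minimizer.

The $i$-th partial derivative is $R^\theta_{ii}-c$. At the minimizer it vanishes if $\theta_i<0$, and is nonpositive if $\theta_i=0$. We use the variational formula (see [14])

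$$R^\theta_{ii}=\sup_{f\ne0}\frac{e^{\theta_i}f(Z_i)^2}{\sum_je^{\theta_j}f(Z_j)^2+n\varepsilon\|f\|^2},$$

where $f$ ranges over the Gaussian RKHS. If $\theta_i=0$, it shows $R^\theta_{ii}\ge R^0_{ii}\ge c$. Thus all scores equal $c$. Taking $\theta=0$ and $f$ to be the kernel centered at $Z_i$ gives $nc\ge1/(1+\varepsilon)$.

Let $\eta>0$. The RKHS is uniformly dense in the continuous functions on the support of $P_Z$, and there are no atoms. So each point of the support admits an $f$ in the RKHS with $f>1$ near that point and $E[f(Z)^2]<\eta$. Finitely many of these neighborhoods cover the support. The variational formula and the law of large numbers give $\liminf nc\ge1/\eta$ almost surely. $\square$

We call $K^\theta$ at this minimizer the *balanced Gaussian Gram matrix*. It involves no additional tuning parameter. Define

$$\hat\rho_i=\frac{[R_{\ddot Y}R_{\ddot X}]_{ii}}{R_{ii}},\qquad \widehat{MI}_n=\frac1n\sum_{i=1}^n\log\max\Big\{\hat\rho_{(i)},\frac in\Big\},\tag{4}$$

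where $\hat\rho_{(1)}\le\dots\le\hat\rho_{(n)}$ are the sorted values. The following is our main result.

**Theorem 5.** *Assume (A-1) and (A-2). Let $Z$ be bounded and atomless, and let $K_Z$ be the balanced Gaussian Gram matrix. Then:*

*(i) $\hat I_n^{COND}/N\to E[\chi^2(Z)]$. The limit is zero if and only if $X\perp\!\!\!\perp Y\mid Z$.*

*(ii) $N^{-1}\sum_j\hat s_j^2F(\hat s_j)\to E[\chi^2_F(Z)]$ for every continuous $F$.*

*(iii) $E\big[n^{-1}\sum_i|\hat\rho_i-\rho_i|\big]\to0$.*

*(iv) $\widehat{MI}_n\to MI(X,Y|Z)=E[\log\rho]$.*

*None of the limits depends on $k_{\mathcal X}$, $k_{\mathcal Y}$, $\sigma$, or the coordinates used for $Z$.*

*Proof.* By Lemma 4, $N=nc\to\infty$ and $\nu_n$ is the empirical distribution. Thus (U) holds with $\nu=P_Z$. Theorem 3, with $z_i=Z_i/\sigma$ and $w_i^2=e^{\theta_i}/n\varepsilon$, gives (S), and gives (L) for the coordinate functions. The product rule for commutators extends (L) to polynomials.

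For a bounded measurable $h$ and a polynomial $q$, the inequality $R^2\le R$ yields

$$N^{-1}\|[h-q,R]\|_{HS}^2\le4\int(h-q)^2d\nu_n\to4\,E[(h-q)^2(Z)].$$

Polynomials are dense in $L^2(P_Z)$, so (L) holds for $h$. Theorem 2 now gives (i) and (ii).

For (iii), the conditional expectation of $n^{-1}\sum_i|\hat\rho_i-\rho_i|$ given $Z_1,\dots,Z_n$ tends to zero in probability, by Lemma 8(i) and Eq. (8) in the Appendix. By the same results and $N\ge1/2$, it is at most $C\|\bar v\|_2^2$ for every $n$. Here $C$ depends only on $\kappa$ and the sequence $(\varepsilon_n)$, and we used $\|\bar v\|_2\ge1$. Bounded convergence proves (iii).

For (iv), let $q$ be the quantile function of $\rho$, and $\hat q$ the empirical quantile function of the $\hat\rho_i$. Sorting does not increase $\ell^1$ distances, and $E[\rho]=1+E[\chi^2(Z)]<\infty$. Hence (iii) implies $\|\hat q-q\|_{L^1(0,1)}\to0$. Since $\rho$ is a likelihood ratio, $P(\rho\le t)\le t$, and so $q(t)\ge t$. Now

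$$\widehat{MI}_n-E[\log\rho]=\int_0^1\Big(\log\max\{\hat q(t),\lceil nt\rceil/n\}-\log q(t)\Big)dt.$$

On $[\delta,1)$ the integrand has absolute value at most $(|\hat q-q|+1/n)/\delta$. On $(0,\delta)$ it has absolute value at most $|\hat q-q|+2q+2|\log t|$. Let $n\to\infty$ and then $\delta\to0$. $\square$

### 2.5 Unbounded conditioning variables

If the conditional law drifts without bound as $z$ varies, a single envelope $\bar v$ may not exist. A local envelope is enough.

**Corollary 6.** *Assume (A-1), and let $Z\in\mathbb R^d$ be atomless. Partition $\mathbb R^d$ into unit cubes $B$. Suppose that (A-2) holds on each cube with an envelope $\bar v_B$, and that $\sum_BP_Z(B)\|\bar v_B\|_2^2<\infty$. Compute $\hat\rho_i$ separately from the subsample in each cube, and pool the values. Then (iii) and (iv) of Theorem 5 hold, and $n^{-1}\sum_i\hat\rho_i-1\to E[\chi^2(Z)]$.*

*Proof.* Given its size, each subsample is i.i.d. By Theorem 5, the contribution of a cube $B$ to the expectation in (iii) tends to zero. By the uniform bound in its proof, this contribution is at most $CP_Z(B)\|\bar v_B\|_2^2$. Dominated convergence gives (iii). The other claims use only (iii) and $E[\rho]<\infty$. $\square$

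## 3 Examples

**Categorical responses.** If $X$ and $Y$ take finitely many values, then $v\le1$ with respect to counting measure. Theorem 5 therefore needs only positive conditional marginal probabilities. These may be discontinuous everywhere in $z$, and $Z$ may lie on a manifold or a fractal.

**Gaussian noise.** Let $(X,Y)=f(Z)+\xi$, where $\xi$ is a nondegenerate Gaussian vector independent of $Z$. Then $v(\cdot,\cdot,z)$ is a fixed Gaussian function translated by $f(z)$. Thus (A-2) holds for every bounded measurable $f$. Corollary 6 applies whenever $f$ has uniformly bounded oscillation on unit cubes, which covers all nondegenerate Gaussian triples.

**Kernel generalized variance.** For $0<t<1$, take $F(s)=-\log(1-ts^2)/2s^2$ in Theorem 5(ii). This gives a kernel-free expression for a damped conditional version of the criterion in [4]:

$$-\frac1{2N}\log\det(I-tM^TM)\to-\frac12E\Big[\sum_j\log\big(1-ts_j(Z)^2\big)\Big].$$

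**The Gaussian kernel without balancing.** This is the statistic used in the experiments of [8]. It weights the local dependence by the leverage scores. The proof is at the end of the Appendix.

**Proposition 7.** *Assume (A-1) and (A-2). Let $Z$ be atomless with values in a compact subset of $\mathbb R^d$, on which $p(x,y|z)$, $p(x|z)$ and $p(y|z)$ are continuous in $z$. For the ordinary Gaussian Gram matrix $K_Z$, Eqs. (1) and (2) hold. In particular, $\hat I_n^{COND}=\sum_iR_{ii}\chi^2(Z_i)+o_P(N)$.*

**The Laplacian kernel.** Suppose that the integral operator of a fixed kernel $k_{\mathcal Z}\le1$ has eigenvalues of exact order $j^{-\beta}$, $\beta>1$. This holds for the Laplacian kernel with $Z$ uniform on a cube [18]. The eigenvalues of $K_Z/n$ differ from these by $O_P(n^{-1/2})=o_P(\varepsilon)$. For a large constant $C$, the number of them in $[\varepsilon,C\varepsilon]$ is therefore of order $\varepsilon^{-1/\beta}$. Also $N=O_P(\varepsilon^{-1/\beta})$, by concavity of the effective dimension.

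Hence (S) fails, and Theorem 2(b) holds for no $\nu$. Indeed, Eq. (9) with $B=\emptyset$ gives three independent variables for which $\hat I_n^{COND}$ diverges at the same rate as $N$.

## 4 Concluding remarks

For continuous $Z$, the normalized conditional operator has to be measured per degree of freedom of the conditioning variable. With a balanced Gaussian kernel, this recovers classical measures of conditional dependence, including conditional mutual information, from the matrices introduced in [8].

Our results concern consistency. We prove no convergence rates and no null distribution, and convergence may be slow for the permitted $\varepsilon_n$. It remains open how far the positivity and envelope conditions in (A-2) can be relaxed. The undamped generalized variance, $t=1$, would also require control of the few singular values that may approach one.

## Appendix: Proofs of Theorem 2 and Proposition 7

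### A.1 Conditioning on the design

Replacing $\mu_{\mathcal X},\mu_{\mathcal Y}$ by equivalent probabilities preserves (A-2) and $\|\bar v\|_2$, so we assume they are probabilities. Let $\mathfrak X=L^2(\mu_{\mathcal X};\mathbb R^n)$ and $\mathfrak Y=L^2(\mu_{\mathcal Y};\mathbb R^n)$. Matrices act pointwise on both spaces.

Call $u(x,y,z)$ *dominated* if $|u|\le\bar u(x,y)$ with $\bar u\in L^2$. Define $U=\operatorname{Op}(u):\mathfrak X\to\mathfrak Y$ by

$$(UF)(y)_i=\int u(x,y,Z_i)F(x)_i\,d\mu_{\mathcal X}(x).$$

Then $\|U\|\le\|\bar u\|_2$. We use the same notation when $u$ depends directly on $i$. An operator with a matrix-valued kernel $L(x,y)$ has squared HS norm $\iint\|L(x,y)\|_{HS}^2$.

Since $a=\int vb\,d\mu_{\mathcal Y}$, we have $a\le\bar a(x):=\|\bar v(x,\cdot)\|_2$, and similarly for $b$. Thus $a$, $b$ and $ab$ are dominated. Put $V=\operatorname{Op}(v)$. Taking a one-point space for the other variable, $a$ and $b$ define $V_a:\mathfrak X\to\mathbb R^n$ and $V_b:\mathfrak Y\to\mathbb R^n$, with $V_b^*V_a=\operatorname{Op}(ab)$.

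Regard $K_Z$ as a kernel on $\{1,\dots,n\}$, with RKHS $\mathcal H_Z$. Define $S_X:\mathcal H_{\mathcal X}\otimes\mathcal H_Z\to\mathfrak X$ by $(S_XG)(x)_i=n^{-1/2}a(x,Z_i)G(x,i)$, and put

$$\Sigma_X=S_X^*S_X,\qquad \Psi_X=S_X(\Sigma_X+\varepsilon)^{-1/2},\qquad A_X=\Psi_X\Psi_X^*,$$

$$\phi_X(x,i)=(\Sigma_X+\varepsilon)^{-1/2}\big(k_{\mathcal X}(\cdot,x)\otimes K_Z(\cdot,i)\big).$$

Define the same objects for $Y$, and for $Z$ with $S_Zg=n^{-1/2}g$. Then $\Psi_Z\Psi_Z^*=R$. All three feature vectors have squared norm at most $\Lambda=\kappa/\varepsilon$.

Let $\bar E$ denote the average over $i$ of the expectation under $p(x,y|Z_i)$. Put $C_{st}=\bar E[\phi_s\otimes\phi_t]$ for $s,t\in\{X,Y,Z\}$. These operators are contractions. Because $vab=p(x,y|z)$, for bounded $h(x,y,i)$ we have

$$\bar E[h\,\phi_Y\otimes\phi_X]=\Psi_Y^*\operatorname{Op}(hv)\Psi_X.\tag{5}$$

Likewise, $C_{YX}-C_{YZ}C_{ZX}=\Psi_Y^*(V-V_b^*RV_a)\Psi_X$. By polar decomposition, this operator has the same nonzero singular values as

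$$W=A_Y^{1/2}(V-V_b^*RV_a)A_X^{1/2}.$$

Finally, put $J(x,y,i)=\langle\phi_Y(y,i),C_{YX}\phi_X(x,i)\rangle$ and $\eta_n=\Lambda^3/n\to0$.

**Lemma 8.** *(i) For an absolute constant $C$,*

$$E\Big[\frac1n\sum_i\big|n[R_{\ddot Y}R_{\ddot X}]_{ii}-J(X_i,Y_i,i)\big|\ \Big|\ Z_1,\dots,Z_n\Big]\le C(\sqrt{\eta_n}+\eta_n).$$

*(ii) $M$ has the same nonzero singular values as an operator at HS distance $o_P(1)$ from $C_{YX}-C_{YZ}C_{ZX}$.*

*Proof.* Write $\phi_s^i$ for the observed features. Let $\hat C_{st}=n^{-1}\sum_i\phi_s^i\otimes\phi_t^i$ and $\xi=\max_{s,t}\|\hat C_{st}-C_{st}\|_{HS}$. The summands are conditionally independent, so the conditional mean of $\xi^2$ is at most $9\Lambda^2/n$.

Let $\Gamma_s=(I+\hat C_{ss}-C_{ss})^{-1}$. This equals $(\Sigma_s+\varepsilon)^{1/2}(\hat\Sigma_s+\varepsilon)^{-1}(\Sigma_s+\varepsilon)^{1/2}$, where $\hat\Sigma_s$ is the empirical second-moment operator. Hence $n[R_{\ddot X}]_{ij}=\langle\phi_X^i,\Gamma_X\phi_X^j\rangle$, and similarly for $Y$ and $Z$, with $\Gamma_Z=I$. It follows that

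$$n[R_{\ddot Y}R_{\ddot X}]_{ii}=\langle\phi_Y^i,\Gamma_Y\hat C_{YX}\Gamma_X\phi_X^i\rangle,$$

and that $M$ has the nonzero singular values of $\Gamma_Y^{1/2}(\hat C_{YX}-\hat C_{YZ}\hat C_{ZX})\Gamma_X^{1/2}$.

On $\{\xi\le1/2\}$, both $\Gamma_s-I$ and $\Gamma_s^{1/2}-I$ have HS norm at most $2\xi$. This proves (ii). On the same event, $H=\Gamma_Y\hat C_{YX}\Gamma_X-C_{YX}$ has HS norm $O(\xi)$, and

$$\frac1n\sum_i|\langle\phi_Y^i,H\phi_X^i\rangle|\le\sqrt\Lambda\,\big(\operatorname{Tr}H\hat C_{XX}H^*\big)^{1/2}=O(\sqrt\Lambda\,\xi).$$

On the complement, use $|J|\le\Lambda$ and $\sum_i|[R_{\ddot Y}R_{\ddot X}]_{ii}|\le\|R_{\ddot Y}\|_{HS}\|R_{\ddot X}\|_{HS}\le\Lambda$. The average in (i) is then at most $2\Lambda\le8\Lambda\xi^2$. Taking expectations proves (i). $\square$

### A.2 Removing the kernels of $X$ and $Y$

Let $(\lambda_j,e_j)$ be the eigenpairs of $K_Z/n$. Let $Q$ be the projection onto the span of the $e_j$ with $\lambda_j>\varepsilon$, and let $m$ be its rank. Termwise comparison gives

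$$m\le2N,\qquad \operatorname{Tr}|R-Q|\le2\Delta,\qquad \sum_{\lambda_j\le\varepsilon}\frac{\lambda_j}\varepsilon+\sum_{\lambda_j>\varepsilon}\frac\varepsilon{\lambda_j}\le4\Delta.\tag{6}$$

Write $L\approx L'$ if $\|L-L'\|_{HS}^2=o_P(N)$. This relation is preserved by adjoints and by multiplication with uniformly bounded operators. Under (S), we have $Q\approx R$ and $\sum_i|Q_{ii}-R_{ii}|=o_P(N)$. Thus (L) and (U) also hold with $Q$ in place of $R$.

**Lemma 9.** *Let $U=\operatorname{Op}(u)$ with $|u|\le\bar u\in L^2$.*

*(i) Both $\|UA_X^{1/2}\|_{HS}$ and $\|QU\|_{HS}$ are at most $4\|\bar u\|_2\sqrt{\kappa N}$, even if $u$ depends on $i$, $n$ and the design.*

*(ii) If $u$ is a fixed function of $(x,y,z)$, and (S), (L), (U) hold, then*

$$UA_X^{1/2}\approx UQ\approx QU\approx A_Y^{1/2}U.$$

*Proof. Step 1: the range of $A_X$.* Let $a_x=\operatorname{diag}(a(x,Z_i))$, and let $Q_x$ be the projection onto the range of $a_xQ$. Since $a>0$, it has rank $m$. Define the projection $\Pi$ on $\mathfrak X$ by $(\Pi F)(x)=Q_xF(x)$.

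The vectors $g_j=S_Z^*e_j/\sqrt{\lambda_j}$, for $\lambda_j>0$, form an orthonormal basis of $\mathcal H_Z$, and

$$S_X(f\otimes g_j)(x)=\sqrt{\lambda_j}\,f(x)\,a_xe_j.\tag{7}$$

For $\lambda_j>\varepsilon$ this vector is annihilated by $I-\Pi$. Sum over an orthonormal basis of $\mathcal H_{\mathcal X}$, and use $A_X\le S_XS_X^*/\varepsilon$ and $\int a^2d\mu_{\mathcal X}=1$. We get

$$\|(I-\Pi)A_X^{1/2}\|_{HS}^2\le\frac\kappa\varepsilon\sum_{\lambda_j\le\varepsilon}\lambda_j\le4\kappa\Delta.$$

Both $\|U\Pi\|_{HS}$ and $\|QU\|_{HS}$ are at most $\|\bar u\|_2\sqrt m$. This proves (i). It also shows $UA_X^{1/2}\approx U\Pi A_X^{1/2}$ under (S).

*Step 2: commutation.* We have $\|UQ-QU\|_{HS}^2=\iint\|[u(x,y,\cdot),Q]\|_{HS}^2$. After division by $N$, the integrand is at most $8\bar u^2$, and it tends to zero in probability by (L). Taking expectations and using dominated convergence gives $UQ\approx QU$.

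*Step 3: removing the conditional marginal.* Fix $x$ with $\bar a(x)<\infty$, and $\delta>0$. Put $g=1_{\{a_x>\delta\}}/a_x$. Then

$$Q=1_{\{a_x\le\delta\}}Q+a_x[g,Q]+a_xQg.$$

The last term is annihilated by $I-Q_x$, and the middle term is $\approx0$ by (L). By (U), the first has squared norm $N\nu\{z:a(x,z)\le\delta\}+o_P(N)$. Since $a>0$ and $\delta$ is arbitrary, $(I-Q_x)Q\approx0$. The two projections have equal rank, so

$$\|Q_x-Q\|_{HS}^2=2\|(I-Q_x)Q\|_{HS}^2=o_P(N).$$

This quantity is at most $4N$. Dominated convergence, as in Step 2, gives $U\Pi\approx UQ$. Hence $UA_X^{1/2}\approx UQA_X^{1/2}$.

*Step 4: removing the regularization.* Since $(1-\sqrt t)^2\le1-t$ on $[0,1]$, it remains to prove $UQ(I-A_X)^{1/2}\approx0$.

Suppose first that $u=a(x,z)f(x)g(y)h(z)$, with $f\in\mathcal H_{\mathcal X}$ and $g,h$ bounded. Then $U=T'hT^*$, where $(Te)(x)=f(x)a_xe$ and $(T'e)(y)=g(y)e$ for $e\in\mathbb R^n$. The operators $T,T'$ are uniformly bounded, and $QT'=T'Q$. By Step 2 and (L), $UQ\approx QU\approx T'hQT^*$.

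For any $G$,
$$\langle S_XG,(I-A_X)S_XG\rangle=\varepsilon\langle G,\Sigma_X(\Sigma_X+\varepsilon)^{-1}G\rangle\le\varepsilon\|G\|^2.$$
Eqs. (6) and (7) therefore give

$$\|QT^*(I-A_X)^{1/2}\|_{HS}^2=\sum_{\lambda_j>\varepsilon}\langle Te_j,(I-A_X)Te_j\rangle\le\|f\|_{\mathcal H_{\mathcal X}}^2\sum_{\lambda_j>\varepsilon}\frac\varepsilon{\lambda_j}=o_P(N).$$

This proves the claim for such $u$, and for their finite sums.

For general $u$, the function $u/a$ is square integrable under the probability $a^2\,d\mu_{\mathcal X}d\mu_{\mathcal Y}d\nu$. By (A-1), finite sums of products $fgh$ are dense in that $L^2$ space. So there is a finite sum $u'$ of the above type for which $\zeta(z)=\iint(u-u')^2d\mu_{\mathcal X}d\mu_{\mathcal Y}$ has arbitrarily small $\nu$-integral. The function $\zeta$ is bounded, and by (U),

$$\|\operatorname{Op}(u-u')Q\|_{HS}^2=\sum_i\zeta(Z_i)Q_{ii}=N\int\zeta\,d\nu+o_P(N).$$

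The claim follows for $u$. Exchanging $X$ and $Y$ and taking adjoints gives the assertion about $A_Y$. $\square$

By (ii), multiplying $QU$ by $A_Y^{1/2}$ on the left, or by $A_X^{1/2}$ on the right, leaves it unchanged up to $\approx$. We use this repeatedly.

### A.3 Completion of the proofs

**Proof of Eq. (1).** Assume (a). Let $|h(x,y,i)|\le1$ and $V_h=\operatorname{Op}(hv)$. By Eq. (5),

$$\bar E[hJ]=\operatorname{Tr}[V_h^*A_YVA_X]=\langle V_hA_X^{1/2},A_YVA_X^{1/2}\rangle_{HS}.$$

Lemma 9(ii) gives $A_YV\approx QV$ and $QVA_X\approx QV$. Lemma 9(i) bounds $V_hA_X^{1/2}$ and $QV_h$ uniformly in $h$. Hence, uniformly in $h$,

$$\bar E[hJ]=\langle QV_h,QVA_X\rangle_{HS}+o_P(N)=\langle QV_h,QV\rangle_{HS}+o_P(N).$$

Since $v^2=\rho\,p(x,y|z)$, the last inner product is $\sum_iQ_{ii}\iint hv^2=\bar E[h\rho\,nQ_{ii}]$. Replacing $Q_{ii}$ by $R_{ii}$ costs at most $2\Delta\|\bar v\|_2^2$. Taking the supremum over $h$ gives the first statement in

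$$\bar E\,|J-\rho\,nR_{ii}|=o_P(N),\qquad \bar E\,|J-\rho\,nR_{ii}|\le17\kappa\|\bar v\|_2^2N.\tag{8}$$

The second holds for every design: Lemma 9(i) gives $\bar E|J|\le16\kappa\|\bar v\|_2^2N$, and $\bar E[\rho\,nR_{ii}]\le\|\bar v\|_2^2N$. Lemma 8(i) and the conditional Markov inequality now prove Eq. (1).

**Proof of Eq. (2), and of (a)$\Rightarrow$(b).** Put $V_0=\operatorname{Op}(v-ab)$ and $G=V_0^*V_0$. Apply Lemma 9 to $v$, $a$ and $b$, and use $R\approx Q$. This gives

$$W\approx VQ-V_b^*QV_a\approx V_0Q.$$

Both $W$ and $V_0Q$ have bounded operator norm and HS norm $O_P(\sqrt N)$. For such operators, an HS perturbation of size $o_P(\sqrt N)$ changes $\operatorname{Tr}(L^*L)^k$ by $o_P(N)$, as is seen by replacing one factor at a time. With Lemma 8(ii), we obtain

$$\sum_j\hat s_j^{2k}=\operatorname{Tr}(QGQ)^k+o_P(N),\qquad k\ge1.$$

Since $GQ\approx QG$, we have $(QGQ)^l\approx G^lQ$ for each $l\ge1$. For $k\ge2$, therefore,

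$$\operatorname{Tr}(QGQ)^k=\langle GQ,G^{k-1}Q\rangle_{HS}+o_P(N)=\operatorname{Tr}[QG^k]+o_P(N).$$

For $k=1$ the two traces are equal. The operator $G$ is a direct sum over $i$, so $\operatorname{Tr}[QG^k]=\sum_iQ_{ii}\sum_js_j(Z_i)^{2k}$. We may again replace $Q_{ii}$ by $R_{ii}$.

This proves Eq. (2) when $F$ is a polynomial in $s^2$. For $F=1$ both sums in Eq. (2) are $O_P(N)$, so uniform approximation extends it to all continuous $F$. Taking $F=1$ and using (U) proves (b).

**Proof of (b)$\Rightarrow$(a).** Let $X,Y\in\{-1,1\}$, with kernels $1+xx'$ and $1+yy'$. Let $p(x,y|z)=1+xy1_B(z)$ with respect to the uniform probability. Then (A-1) and (A-2) hold, $\chi^2=1_B$, and $A_X,A_Y$ both act as the matrix $R$.

In the bases $\{1,x\}$ and $\{1,y\}$, we have $W=R(I-R)\oplus R^{1/2}1_BR^{1/2}$. Lemma 8, which does not use (a), gives

$$\hat I_n^{COND}=\operatorname{Tr}[R^2(I-R)^2]+\sum_{Z_i,Z_j\in B}R_{ij}^2+o_P(N).\tag{9}$$

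By (b) with $B=\emptyset$, the first term is $o_P(N)$. Then (b) for general $B$ is statement (a). This completes the proof of Theorem 2. $\square$

**Proof of Proposition 7.** We have $N\ge nc\to\infty$ by Lemma 4. Theorem 3 gives (S), and uniform polynomial approximation gives (L) for continuous $h$. It suffices to prove Lemma 9(ii) without (U) when $u$ is continuous in $z$, because the proofs of Eqs. (1) and (2) use (U) nowhere else.

Steps 1 and 2 are unchanged. In Step 3, choose $\delta<\min_za(x,z)$. The first term then vanishes, and $g=1/a_x$ is continuous.

In Step 4, fix $\eta>0$. For each $z_0$, (A-1) provides a finite sum $q(x,y)$ of products $fg$ such that $\|u(\cdot,\cdot,z)-a(\cdot,z)q\|_2<\eta$ at $z=z_0$. By dominated convergence, the inequality persists near $z_0$. A finite continuous partition of unity then gives an approximation $u'$ with continuous factors $h$ and $\sup_z\zeta(z)\le\eta^2$. Thus $\|\operatorname{Op}(u-u')Q\|_{HS}^2\le2\eta^2N$, which replaces the use of (U). $\square$
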